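\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Billiards and collision-minimizing flows]{Collision-minimizing crowd flows in right-angled rooms: billiards, uniqueness, and a Cantor minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the collision energy of Ashrafyan and Gomes for incompressible crowd flows of constant density with prescribed boundary flux. In every simply connected polygon with horizontal and vertical sides, the saddle flow $(x,-y)$ is a minimizer for its own flux. We prove that it is the only one if and only if the billiard with slopes $\pm1$ in the polygon has no periodic trajectory. We also consider all flows that are certified by the same dual field and have constant flux on each side. Up to constant velocities, they correspond bijectively to the invariant measures of this billiard. Then, we construct an L-shaped polygon and a flux, constant on each of its six sides, whose unique relaxed minimizer has a continuous velocity and a collision measure of Cantor type, carried by a set of Hausdorff dimension one. In this polygon, arbitrarily small smooth perturbations of the saddle data leave the unrelaxed problem without a minimizer. Finally, we determine the annular sectors in which the radial flow is the only minimizer.
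\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In a dense crowd, neighbors run into each other wherever the velocity field deforms the crowd. Ashrafyan and Gomes \cite{AG} turned this observation into a variational problem. For a stationary incompressible velocity $v=(\psi_y,-\psi_x)$ at constant density, their collision energy is
\[
 J[\psi]=\frac1\pi\int_\Omega|TD^2\psi|\,dx\,dy,
 \qquad TD^2\psi=(2\psi_{xy},\,\psi_{xx}-\psi_{yy}),
\]
and it is minimized among flows with a given normal flux. They proved that minimizers exist when $TD^2\psi$ is allowed to be a measure. They also found that, on the unit square, the saddle flow $\psi=xy$ belongs to a one-parameter family of minimizers. We ask which feature of the square is responsible for this: in which rooms is the saddle flow the only optimal flow? For rooms with horizontal and vertical walls, the answer is a property of a billiard. The same billiard turns out to govern how singular such an optimal flow can be.

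Up to a constant factor, $J$ is the dissipation of a rigid--perfectly plastic material in plane strain, and prescribing only the normal velocity corresponds to frictionless contact \cite{Hill}. Zigzag slip lines in a block compressed between smooth dies are classical \cite{Green}, and characteristics were used in \cite{FGM} to study uniqueness in the elasto-plastic bi-axial test. The strain of a field of bounded deformation may also have a Cantor part. Fields of this kind with unusual properties are constructed in \cite{CFI,LN}, though not as minimizers. For the scalar least gradient problem on a closed hyperbolic surface, minimizers give transverse measures on geodesic laminations \cite{DU}.

The optimality conditions of \cite{AG} lead to the Dirichlet problem for the wave equation. In a rectangle, uniqueness for this problem depends on the irrationality of the aspect ratio \cite{BD}. In convex domains, John \cite{John} related it to closed polygons of characteristics; see \cite{BZ} for later developments. In a nonconvex polygon with horizontal and vertical sides, the characteristics define an interval exchange. Such a map can be minimal without being uniquely ergodic \cite{KN,Keane}, and one of its ergodic measures can have Hausdorff dimension zero \cite{Chaika}. Minimal directions that are not uniquely ergodic exist on every non-Veech translation surface of genus two \cite{CM}, and hence in most L-shaped billiard tables.

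We work in \emph{rooms}, that is, simply connected Lipschitz polygons with horizontal and vertical walls. We call a stream function \emph{calibrated} if $\psi_{xx}=\psi_{yy}$ and $\psi_{xy}\ge0$. Such a flow stretches the crowd horizontally and compresses it vertically, and it is a minimizer for its own flux. We prove three main results.

First, the calibrated functions whose flux is constant on each wall correspond, up to affine functions, to the invariant measures of the billiard with slopes $\pm1$ (Theorem~\ref{thm:representation}). Second, the saddle flow is the only minimizer for its flux if and only if this billiard has no periodic trajectory (Theorem~\ref{thm:criterion}). In that case, every calibrated flow with continuous velocity is the only minimizer for its flux (Theorem~\ref{thm:uniqueness}).

Third, there are an L-shaped room and a flux, constant on each wall, whose only minimizer has a continuous velocity and a collision measure of Cantor type, carried by a set of dimension one (Theorem~\ref{thm:cantor}). The boundary values of its stream function are those of a $C^\infty$ function on the plane. Thus the relaxation in \cite{AG} is needed even for smooth data, and allowing slip lines is not enough. We know of no earlier example, for this energy or in planar perfect plasticity, in which smooth data force a Cantor part.

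The uniqueness proof applies the coarea formula to a quantity conserved along billiard trajectories. It is a counterpart of Katok's theorem that a nontrivial invariant measure of a surface flow is determined by its fluxes \cite{Katok}. The construction of the L-shaped room adapts Keane's scheme of alternating, rapidly growing parameters \cite{Keane}. As in \cite{Chaika}, very fast growth gives the smallest possible dimension. We carry out this construction directly in the room, so the proofs of the main results use no theorem about interval exchanges.

After the notation in Section~\ref{sec:notation}, we introduce the billiard and prove the representation theorem in Section~\ref{sec:billiard}. Uniqueness is treated in Section~\ref{sec:uniqueness}, and the Cantor minimizer is built in Section~\ref{sec:cantor}. In Section~\ref{sec:examples}, we describe all minimizers for the saddle flux on the square and settle uniqueness for the radial flows of \cite{AG}.

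\section{Notation}\label{sec:notation}

The domain $\Omega\subset\Rr^2$ is always bounded, simply connected, and Lipschitz. Its boundary is $\Gamma$ and its outer normal is $\nu$. The velocity of a stream function $\psi$ is $D^\perp\psi=(\psi_y,-\psi_x)$, and its \emph{flux} is the tangential derivative of its trace.

Following \cite{AG}, let $\mathcal X_T$ be the space of $\psi\in W^{1,1}(\Omega)$ for which $TD^2\psi$ is a finite measure. The \emph{collision measure} of $\psi$ is $\pi^{-1}|TD^2\psi|$, and $\mathcal J[\psi]$ is its total mass. Boundary data are given by a \emph{lifting} $\psi_b\in W^{1,1}(\Omega)$ with $TD^2\psi_b\in L^1$. The relaxed and unrelaxed classes are
\[
 \mathcal B=\{\psi\in\mathcal X_T:\psi-\psi_b\in W^{1,1}_0(\Omega)\},
 \qquad
 \mathcal A=\{\psi\in\mathcal B:TD^2\psi\in L^1\}.
\]
By a \emph{minimizer} we mean a minimizer of $\mathcal J$ on $\mathcal B$. We use three results from \cite{AG}.

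\begin{itemize}
\item[(F1)] If $\Omega$ is not a disk, $h\in W^{1,1}_0(\Omega)$, and $TD^2h=0$, then $h=0$ \cite[Proposition~4.2]{AG}.
\item[(F2)] Let $Z$ be a $C^2$ field near $\overline\Omega$ with $|Z|\le1$ and
\[
 2\partial_{xy}Z_1+(\partial_{xx}-\partial_{yy})Z_2=0\ \text{ in }\Omega,
 \qquad
 2Z_1\nu_1\nu_2+Z_2(\nu_1^2-\nu_2^2)=0\ \text{ a.e.\ on }\Gamma.
\]
Then $\int_\Omega Z\cdot d(TD^2h)=0$ for all $h\in\mathcal X_T\cap W^{1,1}_0(\Omega)$ \cite[Proposition~5.8]{AG}.
\item[(F3)] $\inf_{\mathcal A}J=\min_{\mathcal B}\mathcal J$ \cite[Theorem~5.6]{AG}.
\end{itemize}

We write $\Hh^s$ for Hausdorff measure. A nonzero measure is \emph{of Cantor type} if it is singular with respect to area and vanishes on every Borel set of finite $\Hh^1$ measure. We use the diagonal coordinates
\[
 \xi=x+y,\qquad\eta=x-y.
\]
Each of them is an arclength parameter on any horizontal or vertical segment.

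\section{Calibrated flows and the diagonal billiard}\label{sec:billiard}

\subsection{Rooms and calibrated flows}

\begin{hyp}[Right-angled room]\label{ass:room}
The domain $\Omega$ is a room: a bounded, simply connected Lipschitz polygon whose sides are horizontal or vertical.
\end{hyp}

The open sides of a room are its \emph{walls}, and its vertices are its \emph{corners}. We say that $\psi$ has \emph{wallwise constant flux} if its trace is continuous on $\Gamma$ and affine on each wall. Near each point of $\Gamma$, including the corners, such a trace is the restriction of an affine function on the plane. A partition of unity therefore gives a lifting in $C_c^\infty(\Rr^2)$.

A function $\psi\in\mathcal X_T$ is \emph{calibrated} if
\[
 \psi_{xx}=\psi_{yy}\quad\text{and}\quad\psi_{xy}\ge0
\]
in distributions. The saddle $xy$ is calibrated in every room.

\begin{lemma}[Calibration]\label{lem:calibration}
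Under Assumption~\ref{ass:room}, the number $\psi_{xy}(\Omega)$ is the same for all $\psi\in\mathcal B$. If $\mathcal B$ contains a calibrated function, then the minimizers are exactly the calibrated elements of $\mathcal B$.
\end{lemma}

\begin{proof}
Since $\nu_1\nu_2=0$ on each wall, (F2) applies to $Z=(1,0)$ and gives the first assertion. Moreover, $\pi\mathcal J[\psi]\ge2\psi_{xy}(\Omega)$. Equality holds if and only if $TD^2\psi=Z\,|TD^2\psi|$, that is, if and only if $\psi$ is calibrated.
\end{proof}

\subsection{Chords and trajectories}

A \emph{$\xi$-chord} is a connected component of a set $\Omega\cap\{\xi=\text{const}\}$, and $\eta$-chords are defined in the same way. We write $\xi(c)$ or $\eta(c)$ for the value of the constant on a chord $c$. One chord ends at each convex corner, and three end at each reentrant corner. The other chords form finitely many \emph{families} of parallel chords. Each family joins two fixed walls and is parametrized by an open interval of values of $\xi$ or $\eta$. This gives the set of chords a Borel structure.

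Each point of a wall is an endpoint of exactly one $\xi$-chord and one $\eta$-chord. We call these two chords \emph{adjacent}, and their common endpoint a \emph{reflection point}. A \emph{trajectory} is a connected component of the adjacency graph, that is, an unoriented billiard path with slopes $\pm1$. Each chord has at most two neighbors. Hence a finite trajectory is either a cycle, which we call \emph{periodic}, or a path from a corner to a corner, called a \emph{generalized diagonal}. There are only finitely many generalized diagonals.

A finite signed measure $\lambda$ on the chords is \emph{invariant} if, for every Borel subset $E$ of a wall, the $\xi$-chords and the $\eta$-chords with an endpoint in $E$ have the same measure. For example, the counting measure of a finite trajectory is invariant.

\subsection{Representation by invariant measures}

Let $\psi\in\mathcal X_T$ satisfy $\psi_{xx}=\psi_{yy}$. On every convex open set $U\subset\Omega$, d'Alembert's formula gives
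\begin{equation}\label{eq:dalembert}
 \psi=F(\xi)-G(\eta),\qquad\psi_{xy}=F''(\xi)+G''(\eta),
\end{equation}
where $F$ and $G$ are defined on the open intervals $\xi(U)$ and $\eta(U)$. Test the second identity with products $\phi(\xi)\chi(\eta)$, keeping one factor fixed with integral one. This shows that $F''$ and $G''$ are locally finite measures, so $F',G'\in BV_{\rm loc}$.

Since $F'(\xi)=\frac12(\psi_x+\psi_y)$, the germ of $F'$ at $\xi(c)$ is the same at all points of a $\xi$-chord $c$. The same holds for $G'$ along an $\eta$-chord. In either case, we denote this germ by $f_c$. The measures $F''$ on $\xi$-chords and $G''$ on $\eta$-chords therefore fit together. We call the result the \emph{chord measure} of $\psi$. For the saddle, $F''=G''=\frac12$.

\begin{lemma}[Reflection law]\label{lem:reflection}
Under Assumption~\ref{ass:room}, let $\psi\in\mathcal X_T$ satisfy $\psi_{xx}=\psi_{yy}$ and have wallwise constant flux. Then its chord measure $\lambda$ is finite and invariant, and
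\begin{equation}\label{eq:superposition}
 \psi_{xy}(B)=\frac1{\sqrt2}\int\Hh^1(B\cap c)\,d\lambda(c)
 \qquad\text{for every Borel set }B\subset\Omega.
\end{equation}
If the trace of $\psi$ is zero, then $F'(\xi)=G'(\eta)$ a.e.\ on horizontal walls and $F'(\xi)=-G'(\eta)$ a.e.\ on vertical walls.
\end{lemma}

\begin{proof}
Let $p$ lie on a wall, and apply \eqref{eq:dalembert} in a small half-disk $U\subset\Omega$ centered at $p$. The values $\xi(p)$ and $\eta(p)$ are interior to $\xi(U)$ and $\eta(U)$. Thus $F$ and $G$ are Lipschitz near these values, and the trace of $\psi$ near $p$ is $F(\xi)-G(\eta)$. Its derivative along the wall is $F'(\xi)-G'(\eta)$ if the wall is horizontal, and $F'(\xi)+G'(\eta)$ if it is vertical. This proves the last assertion. Differentiating once more, we find in both cases that the second derivative of the trace is
\begin{equation}\label{eq:wall}
 F''(\xi)-G''(\eta).
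\end{equation}
Hence $F''$ and $G''$ induce the same locally finite measure $\sigma$ on each wall.

To see that $\sigma$ is finite near a corner, take a small disk centered on the chord that bisects the corner, close to the corner. From every wall point sufficiently close to the corner, the chord parallel to the bisector passes through the concentric disk of half the radius. By \eqref{eq:dalembert} in the disk, these chords carry finite total variation. Thus $\sigma$ is finite on all walls. Only finitely many chords have no endpoint on a wall, so $\lambda$ is finite and invariant.

Finally, $dx\,dy=\frac12\,d\xi\,d\eta$, while length is $d\eta/\sqrt2$ on $\xi$-chords and $d\xi/\sqrt2$ on $\eta$-chords. Hence \eqref{eq:dalembert} gives \eqref{eq:superposition}.
\end{proof}

Conversely, each chord $c$ divides $\Omega$ into two components. If $c$ is a $\xi$-chord, let $\psi_c=\xi-\xi(c)$ on the component that borders $c$ from the side $\xi>\xi(c)$. If $c$ is an $\eta$-chord, let $\psi_c=-(\eta-\eta(c))$ on the component that borders $c$ from the side $\eta>\eta(c)$. In both cases, let $\psi_c=0$ on the other component. The corresponding flow slides one part of the room along $c$. For a finite measure $\lambda$ on the chords, set
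\[
 \psi_\lambda:=\int\psi_c\,d\lambda(c).
\]

\begin{theorem}[Representation of calibrated flows]\label{thm:representation}
Under Assumption~\ref{ass:room}, the calibrated functions with wallwise constant flux are exactly the functions $\psi_\lambda+A$, where $\lambda$ is a finite nonnegative invariant measure and $A$ is affine. The pair $(\lambda,A)$ is unique, and the collision measure is
\[
 B\longmapsto\frac{\sqrt2}{\pi}\int\Hh^1(B\cap c)\,d\lambda(c).
\]
If $\Omega$ has no finite trajectory, all these functions have continuous velocity in $\Omega$.
\end{theorem}

\begin{proof}
Each $\psi_c$ solves $\psi_{xx}=\psi_{yy}$, has chord measure $\delta_c$, and satisfies
\begin{equation}\label{eq:ridge_bounds}
 |D\psi_c|\le\sqrt2,\qquad|\psi_c|\le\sqrt2\operatorname{diam}\Omega.
\end{equation}
Hence $\psi_\lambda$ is a Lipschitz solution in $\mathcal X_T$ with chord measure $\lambda$. It is calibrated if $\lambda\ge0$. By \eqref{eq:wall}, it has wallwise constant flux if $\lambda$ is invariant.

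Now let $\psi$ be calibrated with wallwise constant flux, and let $\lambda$ be its chord measure. By Lemma~\ref{lem:reflection}, $\lambda$ is finite and invariant. The function $\psi-\psi_\lambda$ has zero chord measure, so it is affine by \eqref{eq:dalembert}. The pair $(\lambda,A)$ is unique because affine functions have zero chord measure.

We check that $\lambda\ge0$. Near a point of a wall, let $s$ be the coordinate along the wall and $d>0$ the distance to it. With $\sigma$ as in the proof of Lemma~\ref{lem:reflection}, equation \eqref{eq:dalembert} reads
\[
 \psi_{xy}=\sigma(s+d)+\sigma(s-d).
\]
Test this with $\phi(s)\chi(d)$, where $\phi,\chi\ge0$ and $\int\chi=1$, and let $\chi$ concentrate at $d=0$. We obtain $\int\phi\,d\sigma\ge0$. Thus $\lambda\ge0$ on the chords with an endpoint on a wall. For each of the finitely many remaining chords, \eqref{eq:superposition} gives $\lambda(\{c\})\Hh^1(c)=\sqrt2\,\psi_{xy}(c)\ge0$.

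The collision measure is $\frac2\pi\psi_{xy}$, so its formula follows from \eqref{eq:superposition}. Finally, adjacent chords have equal mass by invariance. Since $\lambda$ is finite, its atoms lie on finite trajectories. If there are none, then $F'$ and $G'$ are continuous, and so is the velocity.
\end{proof}

\section{Uniqueness of minimizers}\label{sec:uniqueness}

By Lemma~\ref{lem:calibration}, the difference of two calibrated minimizers is a solution of the wave equation with zero trace. We first show that, without periodic trajectories, such a solution is affine away from finitely many chords. Let $\Sigma\subset\Omega$ denote the union of the generalized diagonals.

\begin{lemma}[Waves with zero trace]\label{lem:zero_trace}
Under Assumption~\ref{ass:room}, suppose that $\Omega$ has no periodic trajectory. If $h\in\mathcal X_T\cap W^{1,1}_0(\Omega)$ and $h_{xx}=h_{yy}$, then $h_{xy}$ is concentrated on $\Sigma$.
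\end{lemma}

\begin{proof}
For a function $f$ of bounded variation on an interval, the coarea formula \cite[Theorem~3.40]{AFP} gives
\begin{equation}\label{eq:coarea}
 |Df|=\int_0^\infty\bigl(|D\mathbf 1_{\{f>t\}}|+|D\mathbf 1_{\{f<-t\}}|\bigr)\,dt.
\end{equation}
Whenever $|D\mathbf 1_E|$ is finite, it is the counting measure of the set of points that have no neighborhood on which $\mathbf 1_E$ is a.e.\ constant.

Let $f_c$ be the germs associated with $h$. For $t>0$, let $\mathcal S_t$ be the set of chords $c$ for which at least one of the germs $\mathbf 1_{\{f_c>t\}}$ and $\mathbf 1_{\{f_c<-t\}}$ is not a.e.\ constant. The chord measure of $h$ is finite by Lemma~\ref{lem:reflection}. Applying \eqref{eq:coarea} to each family of chords, we see that $\mathcal S_t$ is finite for a.e.\ $t$.

By the last assertion of Lemma~\ref{lem:reflection}, the germs of two adjacent chords agree up to a sign and an isometry of the parameter. Neither operation affects the definition of $\mathcal S_t$. Thus $\mathcal S_t$ is a union of trajectories. For a.e.\ $t$, these trajectories are finite, so they are generalized diagonals.

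Now apply \eqref{eq:coarea} to $F'$ and $G'$ in any small disk in $\Omega$. It shows that $F''$ and $G''$ are concentrated on the chords of generalized diagonals. The claim follows from \eqref{eq:dalembert}.
\end{proof}

The next theorem does not require the flux to be wallwise constant.

\begin{theorem}[Uniqueness of calibrated flows]\label{thm:uniqueness}
Under Assumption~\ref{ass:room}, suppose that $\Omega$ has no periodic trajectory, and let $\psi\in\mathcal B$ be calibrated. Suppose also that the velocity of $\psi$ is continuous in $\Omega$, or that $\Omega$ has no generalized diagonal. Then $\psi$ is the only minimizer.
\end{theorem}

\begin{proof}
Let $\widetilde\psi$ be a minimizer and set $h=\widetilde\psi-\psi$. By Lemma~\ref{lem:calibration}, $\widetilde\psi$ is calibrated and $h_{xy}(\Omega)=0$. By Lemma~\ref{lem:zero_trace}, $h_{xy}$ is concentrated on $\Sigma$.

Under either hypothesis, $\psi_{xy}(\Sigma)=0$. Indeed, either $\Sigma$ is empty, or the measures $F''$ and $G''$ in \eqref{eq:dalembert} have no atoms, in which case $\psi_{xy}$ vanishes on each chord. Hence $h_{xy}$ is the restriction of $\widetilde\psi_{xy}$ to $\Sigma$, and is nonnegative. Since its total mass is zero, it vanishes. Thus $TD^2h=0$, and $h=0$ by (F1).
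\end{proof}

\begin{theorem}[Uniqueness criterion for the saddle flow]\label{thm:criterion}
Under Assumption~\ref{ass:room}, let $\psi_b=xy$. Then $xy$ is the only minimizer if and only if $\Omega$ has no periodic trajectory. If there is a periodic trajectory, the minimizers include an infinite-dimensional convex set of smooth functions, as well as a function with discontinuous velocity.
\end{theorem}

\begin{proof}
Without periodic trajectories, Theorem~\ref{thm:uniqueness} applies. Now let $\gamma$ be a periodic trajectory. For each chord $c$ of $\gamma$, consider the strip swept by the chords in the family of $c$ whose parameter is within $\varepsilon$ of that of $c$. For small $\varepsilon>0$, these strips are well defined and stay away from the corners, and parallel strips are disjoint.

Let $\phi$ be an even Lipschitz function supported in $[-\varepsilon,\varepsilon]$ with $\phi''\ge-\frac12$ in distributions. On the strip of $c$, define
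\[
 h_c=\phi(\xi-\xi(c))\qquad\text{or}\qquad h_c=-\phi(\eta-\eta(c)),
\]
according to the type of $c$, and extend $h_c$ by zero. Set $h=\sum_{c\in\gamma}h_c$.

Since $\phi$ is even, the terms of two adjacent chords cancel on the wall where they meet. Thus $h$ has zero trace. Each $h_c$ solves the wave equation, and $(h_c)_{xy}=\phi''$ on its strip. Each point lies in at most two strips, so $(xy+h)_{xy}\ge0$. Hence $xy+h$ is calibrated, and it is a minimizer.

The linear map $\phi\mapsto h$ is injective, since the chord measure of $h$ on each strip is $\phi''$. Smooth functions $\phi$ give the infinite-dimensional set. The choice $\phi(s)=-\frac14\max\{\varepsilon-|s|,0\}^2$ gives a velocity that jumps across $\gamma$.
\end{proof}

\section{A minimizer of Cantor type}\label{sec:cantor}

We now construct a sequence of L-shaped rooms, each with a periodic trajectory that lies mostly in a few very thin strips. The rooms converge to a room without finite trajectories, and the concentration survives in the limit.

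\subsection{Enlarging an L-shaped room}

For $\ell=(a_1,a_2,b_1,b_2)\in(0,\infty)^4$, let
\[
 L(\ell):=\bigl((0,a_1+a_2)\times(0,b_1)\bigr)\cup\bigl((0,a_1)\times(0,b_1+b_2)\bigr).
\]
Its \emph{lower row} is the part where $y<b_1$, and its \emph{upper row} is the part where $y>b_1$. The \emph{bottom} and \emph{left} walls lie on the axes. The other four walls are the \emph{top} wall, the \emph{ledge}, the \emph{lower right} wall, and the \emph{upper right} wall, with lengths $a_1$, $a_2$, $b_1$, and $b_2$. For a periodic trajectory $\gamma$, let $\mathbf n(\gamma)$ list the numbers of its reflection points on these four walls, in this order.

For an integer $k\ge1$, define the linear map
\[
 M_k(a_1,a_2,b_1,b_2):=\bigl(b_1,\ b_2,\ a_1+2(b_1+b_2),\ a_2+2kb_1\bigr).
\]
A \emph{block} in a row of width $w$ is a rectangle of width $w$ and height $2w$. The room $L(M_k\ell)$ is obtained from $L(\ell)$ as follows. We reflect $L(\ell)$ in the line $y=x$, which gives $L(b_1,b_2,a_1,a_2)$, and cut each row along a horizontal segment. We then insert one block in the lower row and $k$ blocks in the upper row. The resulting room does not depend on the positions of the cuts.

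\begin{lemma}[Insertion and removal of blocks]\label{lem:blocks}
Let $\ell\in(0,\infty)^4$ and $k\ge1$.
\begin{itemize}
\item[(a)] Every periodic trajectory $\gamma$ in $L(\ell)$ extends to a periodic trajectory $\gamma^+$ in $L(M_k\ell)$ with $\mathbf n(\gamma^+)=M_k\mathbf n(\gamma)$. The reflection points of $\gamma$ become reflection points of $\gamma^+$, and each chord of $\gamma$ is replaced by at most $2k+3$ consecutive chords.
\item[(b)] If $L(M_k\ell)$ has a finite trajectory, then $L(\ell)$ has one with fewer chords.
\end{itemize}
\end{lemma}

\begin{proof}
We use two observations. First, a path that crosses a block travels a horizontal distance $2w$. Unless it enters at a vertex of the block, it is reflected once on each vertical side, and it leaves with the abscissa and direction with which it entered. Second, all corners and horizontal walls lie at the top or bottom of a row. Hence a finite trajectory is a nonempty succession of complete crossings of rows.

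(a) Reflect $\gamma$ together with the room, and choose cuts whose endpoints are not reflection points. By the first observation, the path closes up again after the insertion. It passes once through each old reflection point, so it runs once around a periodic trajectory $\gamma^+$. A chord meets each cut at most once, so it gains at most $2k+2$ reflections.

Let $\mathbf n(\gamma)=(A_1,A_2,B_1,B_2)$. After the reflection of the room, the counts are $(B_1,B_2,A_1,A_2)$. The upper row is crossed twice for each reflection on the top wall, hence $2B_1$ times. The lower row is crossed twice for each reflection on the top wall or the ledge, hence $2(B_1+B_2)$ times. Each crossing of a block adds one reflection on the right wall of its row. Thus $\mathbf n(\gamma^+)=M_k\mathbf n(\gamma)$.

(b) Each row of $L(M_k\ell)$ is strictly higher than the stack of blocks inserted in it. We may therefore position the blocks inside the rows so that none of their vertices is a reflection point of the given trajectory. By the first observation, removing the blocks leaves a closed billiard path, or a billiard path from a corner to a corner. By the second, at least two reflections disappear. It remains to reflect the room back.
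\end{proof}

\subsection{Two solutions of one recursion}

Set
\[
 k_n:=10^{n!},\qquad K_n:=\prod_{i=1}^n(2k_i+3).
\]
Since $\sum_{i\le n}i!\le2\,n!$ and $3^n\le k_n$, we have
\begin{equation}\label{eq:growth}
 K_n\le k_n^3,\qquad k_{n+1}=k_n^{\,n+1}.
\end{equation}
For vectors of the form $\ell_n=(p_{n+1},q_{n+1},p_n,q_n)$, the relation $\ell_{n-1}=M_{k_n}\ell_n$ reads
\begin{equation}\label{eq:recursion}
 p_{n-1}=p_{n+1}+2(p_n+q_n),\qquad q_{n-1}=q_{n+1}+2k_np_n.
\end{equation}

Fix an even integer $N\ge2$. The room $L(3,1,2,1)$ has a periodic trajectory with reflection points
\[
 (\tfrac12,0),\quad(3,\tfrac52),\quad(\tfrac52,3),\quad(0,\tfrac12),
\]
whose vector of counts is $(1,0,0,1)$. Apply Lemma~\ref{lem:blocks}(a) with $k=k_N,k_{N-1},\dots,k_1$. For $0\le n\le N$, this gives a room $L(\ell_n)$ and a periodic trajectory $\gamma^{(n)}$ in it, with
\[
 \ell_n=(p_{n+1},q_{n+1},p_n,q_n),\qquad
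 \mathbf n(\gamma^{(n)})=(P_{n+1},Q_{n+1},P_n,Q_n).
\]
Both $(p_n,q_n)$ and $(P_n,Q_n)$ solve \eqref{eq:recursion} for $1\le n\le N$. In particular,
\begin{equation}\label{eq:halving}
 p_n+q_n\le\tfrac12p_{n-1},\qquad P_n+Q_n\le\tfrac12P_{n-1}
 \qquad(1\le n\le N).
\end{equation}
We rescale all the rooms by a common factor so that $p_0=1$, and we set
\[
 \Omega_N:=L(\ell_0),\qquad\gamma_N:=\gamma^{(0)}.
\]
The next lemma says that, at odd levels, the upper row is very long but the trajectory rarely visits it.

\begin{lemma}[Opposite phases]\label{lem:phases}
For every odd $n<N$,
\[
 p_n\le\frac3{k_{n+1}},\qquad Q_n\le\frac{4k_{n+1}}{k_{n+2}}\,P_n.
\]
Moreover, for each fixed $n\ge0$, the numbers $p_n$ and $q_n$ stay in a compact subset of $(0,\infty)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
For $n\le N-1$, let $r_n$ denote either $q_n/p_n$ or $Q_n/P_n$. By \eqref{eq:recursion} and \eqref{eq:halving},
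\begin{equation}\label{eq:ratios}
 \frac{2k_n}{\frac52+2r_n}\le r_{n-1}\le\frac{2k_n+\frac12}{2+2r_n}
 \qquad(1\le n\le N-1).
\end{equation}
Call $r_n$ \emph{large} if $r_n\ge k_{n+1}/3$, and \emph{small} if $r_n\le4k_{n+1}/k_{n+2}$. A small ratio is at most $1$, so the lower bound in \eqref{eq:ratios} shows that $r_{n-1}$ is large if $r_n$ is small. The upper bound shows that $r_{n-1}$ is small if $r_n$ is large. The terminal values give
\[
 \frac{q_{N-1}}{p_{N-1}}=\frac{1+4k_N}9,\qquad\frac{Q_{N-1}}{P_{N-1}}=0.
\]
Hence $q_n/p_n$ is large and $Q_n/P_n$ is small for all odd $n<N$. Since $q_n\le1$ for $n\ge1$ by \eqref{eq:halving}, both inequalities follow.

By \eqref{eq:ratios}, $q_n\le2k_{n+1}p_n$ for $n\le N-2$. Together with $p_n\le1$, this gives the upper bounds. For $1\le n\le N-2$, it also gives $p_{n-1}\le(\frac52+4k_{n+1})p_n$, while $q_{n-1}\ge2p_n$ by \eqref{eq:recursion}. These two inequalities give the lower bounds.
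\end{proof}

\subsection{Concentration in thin strips}

By a \emph{diagonal strip} of half-width $\delta$ we mean a set $\{|\xi-s|\le\delta\}$ or $\{|\eta-s|\le\delta\}$, with $s\in\Rr$. Set
\[
 \delta_n:=\frac3{k_{n+1}},\qquad\varepsilon_n:=\frac{8K_nk_{n+1}}{k_{n+2}}.
\]

\begin{lemma}[Concentration of the trajectories]\label{lem:concentration}
For every odd $n<N$, there is a union $E_{n,N}$ of at most $48K_n^2$ diagonal strips of half-width $\delta_n$ that contains all but a fraction at most $\varepsilon_n$ of the chords of $\gamma_N$.
\end{lemma}

\begin{proof}
In $L(\ell_n)$, call the three horizontal walls and the lower right wall \emph{short}. By \eqref{eq:halving} and Lemma~\ref{lem:phases}, each has length at most $p_n\le\delta_n$.

Mark the reflection points of $\gamma^{(n)}$ that are not on the left wall. Of two consecutive reflection points, at least one is marked. Orient $\gamma_N$. By Lemma~\ref{lem:blocks}(a), the marked points divide it into pieces of at most $2K_n$ chords.

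Exactly $Q_n$ pieces start at a point that comes from the upper right wall of $L(\ell_n)$. By Lemma~\ref{lem:phases}, they contain at most $2K_nQ_n\le\varepsilon_nP_n$ chords. Since $\gamma_N$ has at least $P_0\ge P_n$ chords, we may discard these pieces.

The other pieces start at points that come from the short walls. Each of the $n$ insertion steps cuts the boundary at four points, none of which is a reflection point. Hence these starting points lie in at most $4+4n\le4K_n$ disjoint open intervals in the walls of $\Omega_N$, each of length at most $\delta_n$.

A \emph{beam} is a set of parallel oriented chords whose initial points fill an open interval in a wall, of length at most $\delta_n$. The intervals above give a first generation of at most $8K_n$ disjoint beams. To pass to the next generation, remove the chords whose terminal point is a corner, and reflect the rest. An L-shaped room has exactly eight oriented chords that terminate at a corner, so the removal increases the number of beams by at most eight. Each remaining beam ends on a single wall, in an interval of the same length as its initial interval. Its reflection is therefore a beam. The reflected beams are again disjoint, because the billiard map is injective.

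The pieces that we kept lie in the first $2K_n$ generations. These contain at most $2K_n(8K_n+16K_n)=48K_n^2$ beams, and each beam lies in a diagonal strip of half-width $\delta_n$.
\end{proof}

\subsection{The limiting room}

\begin{theorem}[A minimizer of Cantor type]\label{thm:cantor}
There are an L-shaped room $\Omega$ without finite trajectories and a calibrated Lipschitz function $\psi_*$ with wallwise constant flux that have the following properties.
\begin{itemize}
\item[(i)] The function $\psi_*$ is the only minimizer with its trace.
\item[(ii)] Its collision measure is of Cantor type and is concentrated on a set of Hausdorff dimension one.
\item[(iii)] Its velocity is continuous in $\Omega$, but belongs to $C^{0,s}_{\rm loc}(\Omega)$ for no $s>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent\textbf{The room.}
By Lemma~\ref{lem:phases}, along a subsequence of even $N$, each $\ell_n$ converges to some $\bar\ell_n\in(0,\infty)^4$. The limits satisfy $\bar\ell_{n-1}=M_{k_n}\bar\ell_n$ for all $n\ge1$. Set $\Omega=L(\bar\ell_0)$. If $\Omega$ had a finite trajectory, Lemma~\ref{lem:blocks}(b) would give finite trajectories in all the rooms $L(\bar\ell_n)$, with strictly decreasing numbers of chords. This is impossible.

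\medskip
\noindent\textbf{The flow.}
Let $\lambda_N$ be the uniform probability measure on the chords of $\gamma_N$. Set $\psi_N=\psi_{\lambda_N}$ and $\mu_N=(\psi_N)_{xy}$. By Theorem~\ref{thm:representation}, $\psi_N$ is calibrated in $\Omega_N$ and has wallwise constant flux.

By \eqref{eq:superposition}, each chord contributes to $\mu_N$ its horizontal extent divided by the number of chords. The width of $\Omega_N$ is $p_1+q_1\le\frac12$. Thus, by Lemma~\ref{lem:concentration},
\begin{equation}\label{eq:upper_mass}
 \mu_N(\Omega_N)\le1,\qquad
 \mu_N(\Omega_N\setminus E_{n,N})\le\varepsilon_n\quad\text{for odd }n<N.
\end{equation}
The horizontal and the vertical direction of motion each alternate along $\gamma_N$. Hence it has $P_0+Q_0$ reflections on the left wall and $P_1+Q_1$ on the bottom wall. By \eqref{eq:halving}, its number of chords is
\[
 2(P_0+Q_0+P_1+Q_1)\le3(P_0+Q_0).
\]
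Between two visits to the left wall, it travels a horizontal distance at least $2p_1$. Therefore
\begin{equation}\label{eq:lower_mass}
 \mu_N(\Omega_N)\ge\tfrac23\,p_1.
\end{equation}

Any two points of an L-shaped room are joined inside it by one horizontal and one vertical segment. By \eqref{eq:ridge_bounds}, the functions $\psi_N$ are therefore $2$-Lipschitz and uniformly bounded. Extend them to the plane with the same Lipschitz constant. A subsequence converges locally uniformly to a Lipschitz function $\psi_*$.

The limit is affine on each wall of $\Omega$. Passing to the limit in distributions, we see that it solves the wave equation in $\Omega$, and that $\mu:=(\psi_*)_{xy}$ is a nonnegative measure of mass at most one. Thus $\psi_*$ is calibrated and has wallwise constant flux. Theorem~\ref{thm:uniqueness} gives (i), and Theorem~\ref{thm:representation} shows that the velocity is continuous.

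\medskip
\noindent\textbf{No loss of mass.}
For a smooth function on a room, the integral of the mixed derivative is an alternating sum of the values at the corners. By Lemma~\ref{lem:calibration}, applied with a smooth lifting, the same formula holds for $\psi_N$ on $\Omega_N$ and for $\psi_*$ on $\Omega$. The corner values converge, so $\mu(\Omega)=\lim\mu_N(\Omega_N)$. This limit is positive by \eqref{eq:lower_mass} and Lemma~\ref{lem:phases}.

\medskip
\noindent\textbf{The dimension.}
We may assume that each strip of $E_{n,N}$ meets $\Omega_N$. After passing to a further subsequence, these strips converge for every odd $n$. Let $E_n$ be the union of the limiting strips. A compact subset of $\Omega\setminus E_n$ lies in $\Omega_N\setminus E_{n,N}$ for large $N$. Hence \eqref{eq:upper_mass} gives $\mu(\Omega\setminus E_n)\le\varepsilon_n$.

By \eqref{eq:growth}, $\varepsilon_n\le8k_{n+1}^{2-n}$, which is summable. By the Borel--Cantelli lemma, $\mu$ is concentrated on
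\[
 E:=\Omega\cap\bigcup_{m\ge1}\ \bigcap_{n\ge m,\ n\text{ odd}}E_n.
\]
The set $\Omega\cap E_n$ is covered by $CK_n^2/\delta_n$ balls of radius $\delta_n$, where $C$ depends only on $\Omega$. For every $s>0$, \eqref{eq:growth} gives
\[
 K_n^2\,\delta_n^{\,s}\le3^s\,k_n^{\,6-(n+1)s}\longrightarrow0.
\]
Hence $\Hh^{1+s}(E)=0$ for every $s>0$. In particular, $\mu$ is singular.

The velocity is continuous and, by \eqref{eq:dalembert}, locally of bounded variation. Its derivative therefore vanishes on every Borel set of finite $\Hh^1$ measure \cite[Lemma~3.76]{AFP}. Since $\mu$ is an entry of this derivative, $\mu$ is of Cantor type and $E$ has dimension exactly one. This proves (ii).

Finally, suppose that the velocity belongs to $C^{0,s}_{\rm loc}(\Omega)$. Write $\mu=\partial_x\bigl((\psi_*)_y-(\psi_*)_y(z)\bigr)$ and test with a cutoff function at scale $r$ around $z$. This gives $\mu(B_r(z))\le Cr^{1+s}$, locally uniformly in $\Omega$. Since $\Hh^{1+s}(E)=0$, it follows that $\mu(E)=0$, a contradiction. This completes the proof of (iii).
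\end{proof}

\begin{corollary}[Loss of attainment near the saddle flow]\label{cor:attainment}
Let $\Omega$ and $\psi_*$ be as in Theorem~\ref{thm:cantor}, and let $g\in C_c^\infty(\Rr^2)$ have the same trace as $\psi_*$. For $t\ge0$ and the lifting $\psi_b=xy+tg$, the only minimizer is $xy+t\psi_*$. For every $t>0$, the functional $J$ does not attain its infimum on $\mathcal A$.
\end{corollary}

\begin{proof}
The function $xy+t\psi_*$ is calibrated, so Theorem~\ref{thm:uniqueness} applies. By (F3), a minimizer of $J$ on $\mathcal A$ would also minimize $\mathcal J$ on $\mathcal B$. For $t>0$, however, $xy+t\psi_*\notin\mathcal A$.
\end{proof}

\section{Examples}\label{sec:examples}

We first translate the uniqueness criterion into conditions on the lengths of the walls. We then turn to the annular sectors of \cite{AG}, where uniqueness is again an arithmetic matter.

\subsection{Rectangles and stretched rooms}

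\begin{proposition}[Arithmetic of the walls]\label{prop:arithmetic}
Under Assumption~\ref{ass:room}, let $H$ and $V$ be the additive groups generated by the lengths of the horizontal and the vertical walls, respectively.
\begin{itemize}
\item[(a)] If $H\cap V=\{0\}$, then every calibrated element of $\mathcal B$ is the only minimizer.
\item[(b)] If the lengths of all walls are commensurable, then the saddle flow is not the only minimizer for its flux.
\end{itemize}
In particular, on $(0,a)\times(0,b)$, the saddle flow is the only minimizer for its flux if and only if $a/b$ is irrational.
\end{proposition}

\begin{proof}
Along a finite trajectory, the total horizontal distance traveled belongs to $H$, and the total vertical distance belongs to $V$. The two distances are equal and positive. Thus in case (a) there is no finite trajectory, and Theorem~\ref{thm:uniqueness} applies.

In case (b), we may scale and translate the billiard so that the corners lie in $\mathbb Z^2$. The chords with parameter in $\frac12+\mathbb Z$ are finite in number and avoid the corners, and their neighbors are of the same kind. They therefore form periodic trajectories, and Theorem~\ref{thm:criterion} applies.
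\end{proof}

For rectangles, this is the condition found by Bourgin and Duffin \cite{BD} for the vibrating string.

\begin{example}[All minimizers on the square]
On $(0,1)^2$, a continuous trace that is affine on each wall is the trace of $\kappa xy+A$ for a unique constant $\kappa$ and a unique affine function $A$. By Lemma~\ref{lem:calibration}, $\kappa=\psi_{xy}(\Omega)$ for every $\psi\in\mathcal X_T$ with this trace. By Theorem~\ref{thm:representation}, the minimizers with trace $xy$ therefore correspond to the nonnegative invariant measures with $\int\Hh^1(c)\,d\lambda(c)=\sqrt2$.

The trajectories are the inscribed rectangles through $(t,0)$, for $0<t<1$, and the two diagonals. Thus the set of minimizers is affinely isomorphic to the set of probability measures on $[0,1]$, where the endpoints stand for the diagonals. The family in \cite[Proposition~6.3]{AG} is a segment in this set.
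\end{example}

\begin{remark}[Typical rooms]
Given a room $\Omega$, let $\Omega^t=\{(tx,y):(x,y)\in\Omega\}$. Proposition~\ref{prop:arithmetic}(a) applies to $\Omega^t$ for all but countably many $t>0$. Moreover, the diagonal billiard in $\Omega^t$ is the image of the billiard with slopes $\pm t$ in $\Omega$. In a polygon whose angles are rational multiples of $\pi$, the billiard flow is uniquely ergodic in almost every direction \cite{KMS}. Hence, for almost every $t$, Theorem~\ref{thm:representation} shows that the only calibrated functions with wallwise constant flux in $\Omega^t$ are $\kappa xy+A$, with $\kappa\ge0$ and $A$ affine. In this sense, the room of Theorem~\ref{thm:cantor} is exceptional.
\end{remark}

\subsection{Uniqueness of the radial flow}

In polar coordinates, let $\Omega=\{\rho<r<R,\ 0<\theta<\alpha\}$, where $0<\rho<R$ and $0<\alpha<2\pi$. By \cite[Proposition~6.1]{AG} and its proof, the field $Z=(-\cos2\theta,\sin2\theta)$ satisfies the hypotheses of (F2), and $TD^2\theta=2Z/r^2$. Thus the radial flow $\psi=\theta$ is a minimizer for its flux.

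\begin{proposition}[Resonant sectors]\label{prop:sector}
Let $\Lambda=\log(R/\rho)$ and $\psi_b=\theta$. The radial flow is the only minimizer if and only if
\begin{equation}\label{eq:resonance}
 \Bigl(\frac{n\pi}\alpha\Bigr)^2-\Bigl(\frac{m\pi}\Lambda\Bigr)^2\ne1
 \qquad\text{for all integers }m,n\ge1.
\end{equation}
This holds whenever $\alpha/\pi$ and $R/\rho$ are algebraic numbers.
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:calibration}, a function $\psi\in\mathcal B$ is a minimizer if and only if $TD^2\psi$ is $Z$ times a nonnegative measure. The component of $TD^2\psi$ along $(\sin2\theta,\cos2\theta)$, which is orthogonal to $Z$, is $\psi_{rr}-\psi_r/r-\psi_{\theta\theta}/r^2$. Write $\psi=\theta+r\,u(s,\theta)$ with $s=\log(r/\rho)$. Then $u\in W^{1,1}_0((0,\Lambda)\times(0,\alpha))$, and this component vanishes if and only if
\begin{equation}\label{eq:telegraph}
 u_{ss}-u_{\theta\theta}-u=0.
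\end{equation}

Let $e_{mn}=\sin(m\pi s/\Lambda)\sin(n\pi\theta/\alpha)$, and suppose that $u$ solves \eqref{eq:telegraph}. The weak form
\[
 \int(-u_s\phi_s+u_\theta\phi_\theta-u\phi)\,ds\,d\theta=0
\]
extends, by dominated convergence, to Lipschitz functions $\phi$ that vanish on the boundary. Taking $\phi=e_{mn}$ and integrating by parts, we obtain
\[
 \Bigl[\Bigl(\frac{n\pi}\alpha\Bigr)^2-\Bigl(\frac{m\pi}\Lambda\Bigr)^2-1\Bigr]\int u\,e_{mn}\,ds\,d\theta=0.
\]
Under \eqref{eq:resonance}, all sine coefficients of $u$ vanish, so $u=0$.

If \eqref{eq:resonance} fails for a pair $(m,n)$, then $e_{mn}$ solves \eqref{eq:telegraph}. Since $Z\cdot TD^2\theta\ge2/R^2$, the function $\theta+\varepsilon re_{mn}$ is a minimizer for all small $\varepsilon$.

Finally, let $\alpha/\pi$ and $R/\rho$ be algebraic, and suppose that \eqref{eq:resonance} fails. Then $\beta=i\pi/\Lambda$ is algebraic and not rational. The Gelfond--Schneider theorem \cite{Baker} states that $a^\beta$ is transcendental for such a $\beta$ and every algebraic $a\ne0,1$. This contradicts $(R/\rho)^\beta=-1$.
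\end{proof}

In particular, the radial flow in the quarter annulus $1<r<2$ pictured in \cite{AG} is the only minimizer for its flux.

\section{Conclusions and future directions}

In a right-angled room, the uniqueness and regularity of calibrated flows depend on the long-time behavior of the diagonal billiard. Periodic trajectories account exactly for the nonuniqueness of the saddle flow. In their absence, a singular invariant measure can force a Cantor part, even when the flux is constant on each wall.

In rooms, our results concern only fluxes that admit a calibrated flow. For other fluxes the dual field need not be constant, and the corresponding billiard would follow curved characteristics. The corners are also essential to our construction. We do not know whether smooth data can force a Cantor part in a smooth domain or in a convex one.

\end{document}
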